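# Non-Convergence for Smooth Losses and Convergence for Analytic Losses of Matrix Exponentiated Gradient

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mirror descent over $n\times n$ density matrices with the von Neumann entropy, known as matrix exponentiated gradient (MEG), is studied for a fixed convex loss. Its loss values are known to converge to the minimum. Convergence of its iterates is classical for probability vectors, but the proof does not extend to matrices. It is shown that the statement itself is false for matrices. For every $n\ge3$, one explicit $C^\infty$ convex loss is given on which MEG fails to converge from every positive definite starting point, for all non-summable step sizes in the standard range. Averaging the iterates or taking proximal steps does not help. In contrast, the iterates are shown to converge when $n=2$, and for every $n$ when the loss is real analytic near its minimizers. The last result holds for any continuous, strictly convex mirror map on any compact convex set.

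## 1 Introduction

We study the minimization of a convex loss $f$ over the set $\mathcal D_n$ of real symmetric positive semidefinite $n\times n$ matrices of unit trace. From a positive definite $X_0\in\mathcal D_n$, the MEG algorithm, also called matrix multiplicative weights, computes
$$X_{t+1}=\frac{\exp(\log X_t-\eta_t\nabla f(X_t))}{\operatorname{tr}\exp(\log X_t-\eta_t\nabla f(X_t))}. \tag{1}$$
For a smooth loss and a small constant step size, $f(X_t)-\min f=O(1/t)$.

When a matrix is learned from few measurements, there can be many minimizers, and they make different predictions. The bound on the loss does not say whether the algorithm selects one of them. For that one needs the sequence $X_t$ to converge.

### 1.1 Prior Work

**(A) Vectors:** For the Shannon entropy on polyhedral domains, the iterates converge for both the proximal update (Chen and Teboulle, 1993) and the gradient update (Bauschke et al., 2017). The proofs use the following property of the Bregman divergence $D$:
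$$X_t\to U\quad\Longrightarrow\quad D(U,X_t)\to0. \tag{2}$$

**(B) Matrices:** MEG was introduced for learning kernel matrices by Tsuda et al. (2005), and is also a standard tool for semidefinite programming (Arora and Kale, 2007). Convergence of loss values is known under relative smoothness (Bauschke et al., 2017; Lu et al., 2018) and with line search (Li and Cevher, 2019). Doljansky and Teboulle (1998) studied the proximal version on the semidefinite cone. Gunasekar et al. (2018) describe the limit of mirror descent as a Bregman projection of the starting point, and Wu and Rebeschini (2021) treat least squares with spectral mirror maps.

**(C) Counterexamples:** Bolte and Pauwels (2022) build smooth convex functions with prescribed nested sublevel sets. One application is a specially designed mirror map on a square for which mirror descent does not converge. Gilbert et al. (2005) give smooth convex problems whose central paths oscillate. Our construction shares with these works the idea of encoding an oscillation in a shrinking family of convex sets. Here, however, the mirror map is the standard one and only the loss can be chosen.

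### 1.2 Path Length Problem

A related question is whether the path length $\sum_t\|X_{t+1}-X_t\|$ is finite. Successive Euclidean projections onto nested convex sets form a self-contracted sequence. The length of such a sequence is at most its diameter times a constant that depends on the dimension (Manselli and Pucci, 1991; Daniilidis et al., 2015). Gupta et al. (2021) obtain bounds of this form for gradient descent on smooth convex losses. An analogous bound for MEG would imply convergence.

### 1.3 Limitations of Prior Work

Property (2) fails for the von Neumann entropy (Doljansky and Teboulle, 1998; Auslender and Teboulle, 2006). Changing the mirror map does not repair the classical proof. Pauwels (2024) showed that a continuous Legendre function on a compact convex set can satisfy its hypotheses only if the set is a polytope, and pointed out that other domains need a different theory. These results rule out a proof technique. To our knowledge, they have left the behavior of MEG itself undecided.

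### 1.4 Main open question

*Do the iterates of MEG converge on every smooth convex loss, as they do for probability vectors? If not, how much regularity of the loss is enough?*

### 1.5 Our Contributions

- For every $n\ge3$, we give a $C^\infty$ convex loss on which the cluster points of MEG form an arc (Theorem 8).
  - The same loss works for all starting points and all admissible step sizes.
  - It also works for averaged iterates and for proximal steps.
  - Consequently, relative entropy projections onto nested convex sets can have infinite path length (Corollary 9).
- If the loss is real analytic near its minimizers, mirror descent converges for every continuous, strictly convex mirror map on every compact convex set (Theorem 15). Property (2) is not needed.
- For $n=2$, MEG converges on every smooth convex loss (Theorem 17), so the dimension in Theorem 8 is optimal.
- Even when MEG converges on a $C^\infty$ loss of linear measurements, its limit need not be the maximum entropy solution. For analytic losses it is (Theorem 18).

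| Reference | Domain and mirror map | Convex loss | Iterates |
|---|---|---|---|
| Bauschke et al. (2017) | Property (2) holds | Relatively smooth | Converge |
| Bolte and Pauwels (2022) | Square, specially designed map | Linear | Need not converge |
| **This paper** | $\mathcal D_n$, $n\ge3$, von Neumann entropy | One $C^\infty$ loss | Do not converge from any start |
| **This paper** | Any compact convex set, any continuous strictly convex map | Analytic | Converge |

*Table 1: Convergence of the iterates of mirror descent when minimizers may lie on the boundary.*

## 2 Mirror Descent Problem

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, and $\|\cdot\|_1$ for the trace norm. The positive result holds in the following general setting.

**Assumption 1 (Mirror map).** $\mathcal X$ is a compact convex subset of a Euclidean space $\mathbb E$. The function $h:\mathcal X\to\mathbb R$ is continuous and strictly convex, and is differentiable on the relative interior $\operatorname{ri}\mathcal X$. Its divergence is $D(U,X)=h(U)-h(X)-\langle\nabla h(X),U-X\rangle$.

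**Assumption 2 (Loss).** The function $f:\mathbb E\to(-\infty,\infty]$ is convex and lower semicontinuous. It is finite and differentiable on an open set containing $\operatorname{ri}\mathcal X$.

A minimizer always means a minimizer over $\mathcal X$, and $f^\star$ denotes the minimum value.

**Definition 3.** Let $\eta_t>0$ be bounded, with $\sum_t\eta_t=\infty$. A *run* is a sequence $X_t\in\operatorname{ri}\mathcal X$ such that
$$\nabla h(X_{t+1})=\nabla h(X_t)-\eta_tG_t,\qquad G_t=\nabla f(X_{t'}), \tag{3}$$
where both sides act on differences of points of $\mathcal X$. In a *proximal* run, $t'=t+1$. In an *explicit* run, $t'=t$, and we require the usual descent condition
$$f(X_{t+1})\le f(X_t)+\langle G_t,X_{t+1}-X_t\rangle+D(X_{t+1},X_t)/\eta_t. \tag{4}$$

For MEG, $\mathcal X=\mathcal D_n$, $h(X)=\operatorname{tr}X\log X$ and $D(U,X)=\operatorname{tr}U(\log U-\log X)$. Equation (3) becomes
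$$X_t=e^{Y_t}/Z_t,\qquad Z_t=\operatorname{tr}e^{Y_t},\qquad Y_{t+1}=Y_t-\eta_tG_t,\qquad Y_0=\log X_0. \tag{5}$$
The explicit run is (1). The proximal run is $X_{t+1}=\arg\min_{X\in\mathcal D_n}\{\eta_tf(X)+D(X,X_t)\}$.

We use the quantum Pinsker inequality $D(U,X)\ge\frac12\|U-X\|_1^2$ (see Watrous, 2018). Since $\langle Y_{t+1}-Y_t,X_{t+1}-X_t\rangle=D(X_t,X_{t+1})+D(X_{t+1},X_t)$, it gives
$$\|X_{t+1}-X_t\|_1\le\|Y_{t+1}-Y_t\|. \tag{6}$$

## 3 The Classical Convergence Argument

The following facts are standard. A proof is included in Section 10.

**Lemma 4.** For every run and every minimizer $U$:

1. $f(X_t)$ is non-increasing and tends to $f^\star$, and every cluster point is a minimizer.
2. $D(U,X_t)$ is non-increasing.
3. The numbers $\delta_t=\langle G_t,X_{t'}-U\rangle$ satisfy $\delta_t\ge f(X_{t'})-f^\star\ge0$ and $\sum_t\eta_t\delta_t<\infty$.
4. If $\liminf_tD(U,X_t)=0$, then $X_t\to U$.

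Under (2), one takes $U$ to be a cluster point and applies part 4. The next example shows why this is not possible for matrices.

**Example 5.** Let $Y=\begin{pmatrix}0&\sqrt m\\ \sqrt m&-m\end{pmatrix}$, $X=e^Y/\operatorname{tr}e^Y$ and $U=\operatorname{diag}(1,0)$. As $m\to\infty$, the eigenvalues of $Y$ tend to $1$ and $-\infty$, and $X\to U$. Yet $D(U,X)=\log\operatorname{tr}e^Y\to1$.

The same effect causes the discontinuity of quantum maximum entropy inference found by Weis and Knauf (2012). We next show that a convex loss can hold MEG in this regime forever.

## 4 New Loss Function on which MEG Does Not Converge

Fix $n\ge3$, and let $e_1,e_2$ be the first two coordinate vectors of $\mathbb R^{n-1}$. Write $X\in\mathcal D_n$ in blocks as
$$X=\begin{pmatrix}P&x\\x^\top&z\end{pmatrix},\qquad x\in\mathbb R^{n-1},\quad z\in\mathbb R.$$
Since $X\succeq0$ and $P\preceq I$, we have $\|x\|^2\le z$.

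**Definition 6.** Let $\kappa\in[0,1]$. For real $r\ge16$ and integers $k\ge16$, set
$$\gamma(r)=e_1+\kappa\sin(\log\log\log r)\,e_2,\qquad a_k=\frac{\gamma(k)}k,\qquad A_k=\begin{pmatrix}0&-a_k\\-a_k^\top&1\end{pmatrix},$$
$$q_k(X)=\langle A_k,X\rangle=z-2\langle a_k,x\rangle.$$
Let $\varphi(r)=\int_0^re^{-1/u}du$ for $r>0$, and $\varphi(r)=0$ otherwise. Let $w_{16}=1/8$ and $w_{k+1}=2^{-k}\varphi'(k^{-3})w_k$. The loss is
$$f_\kappa(X)=\sum_{k\ge16}w_k\,\varphi\big(q_k(X)-k^{-3}\big).$$

The direction $\gamma$ changes slowly. For every fixed $N\ge1$,
$$\sup\big\{\|\gamma(\tilde r)-\gamma(r)\|:\ r^{1/N}\le\tilde r\le r^N\big\}\to0\quad\text{as }r\to\infty. \tag{7}$$
Also, $\|a_k\|\le\sqrt2/k$ and $\|a_k-a_{k-1}\|=O(k^{-2})$.

**Lemma 7.** The loss $f_\kappa$ is convex and $C^\infty$ on the space of symmetric matrices. Its minimizers over $\mathcal D_n$ form the face $\{z=0\}$. Condition (4) holds whenever $\eta_t\le1$.

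**Proof:** The function $\varphi$ is $C^\infty$, with $0\le\varphi'\le1$ and $0\le\varphi''\le1$. Since $\|A_k\|\le2$ and $\sum_kw_k\le1/4$, the series and all its derivatives converge locally uniformly. The second derivative in a direction $V$ lies between $0$ and $\sum_kw_k\langle A_k,V\rangle^2\le\|V\|_1^2$. Pinsker's inequality then gives (4).

If $z=0$, then $x=0$ and $f_\kappa(X)=0$. If $z>0$, then $q_k(X)-k^{-3}\to z$, so $f_\kappa(X)>0$. $\Box$

The following is the first **main result** of the paper.

**Theorem 8.** Let $n\ge3$ and $f=f_1$. Take any positive definite $X_0\in\mathcal D_n$ and any step sizes $\eta_t\in(0,1]$ with $\sum_t\eta_t=\infty$. For both the explicit and the proximal run of MEG, the set of cluster points of $X_t$ is homeomorphic to $[-1,1]$. The averages $\sum_{s<t}\eta_sX_s/\sum_{s<t}\eta_s$ have the same cluster points.

**Corollary 9.** For $n\ge3$, there are compact convex sets $\mathcal D_n\supseteq S_1\supseteq S_2\supseteq\cdots$ such that the projections $X_{t+1}=\arg\min_{X\in S_{t+1}}D(X,X_t)$, started at $X_0=I/n$, do not converge. In particular, their path length is infinite.

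**Proof:** Take the proximal run in Theorem 8 and let $S_t=\{X\in\mathcal D_n:f(X)\le f(X_t)\}$. These sets are nested by Lemma 4. For $X\in S_{t+1}$, optimality of $X_{t+1}$ gives $D(X,X_t)-D(X_{t+1},X_t)\ge\eta_t(f(X_{t+1})-f(X))\ge0$. $\Box$

**Remark 1.** The loss is very flat near its minimizers, and the oscillation is extremely slow. Theorem 8 limits what can be proved for the class of smooth convex losses. It does not predict a visible oscillation over a practical horizon.

## 5 Bounding the Normalization Constant $Z_t$

Fix $\kappa\in[0,1]$ and a run on $f_\kappa$ with $\eta_t\le1$. In its analysis, $c$ and $C$ are positive constants that may depend on the run and may change from line to line. We write $u\asymp v$ if $cv\le u\le Cv$. Asymptotic statements about the run refer to $t\to\infty$.

For $z>0$, define
$$g(X)=\sum_kw_k\varphi'(q_k-k^{-3})\in(0,\tfrac14],\qquad p_k(X)=\frac{w_k\varphi'(q_k-k^{-3})}{g(X)},\qquad \bar a(X)=\sum_kp_ka_k.$$
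Then $\nabla f_\kappa=g\sum_kp_kA_k$. The upper left block of this matrix is zero, so
$$Y_t=\begin{pmatrix}H&b_t\\b_t^\top&-m_t\end{pmatrix},\qquad m_{t+1}=m_t+\mu_t,\qquad b_{t+1}=b_t+\mu_t\bar a(X_{t'}), \tag{8}$$
where $H$ is fixed and $\mu_t=\eta_tg(X_{t'})\in(0,\frac14]$. Let $P_t,x_t,z_t$ be the blocks of $X_t$, and put
$$E_t=b_tb_t^\top/m_t,\qquad Z_\star=\operatorname{tr}e^H.$$

Although the gradient never changes $H$, the term $E_t$ can still move $P_t$.

**Lemma 10.** The sequence $Z_t$ is non-increasing, and $m_t\to\infty$. For large $t$:

1. $\|b_t\|^2\le Cm_t$ and $Z_t-Z_\star\ge c\|b_t\|^2/m_t$.
2. $P_t=e^{H+E_t}/Z_t+o(1)$ and $cI\preceq P_t\preceq I$.
3. $x_t=(P_t+o(1))\,b_t/m_t$, and hence $\|x_t\|\asymp\|b_t\|/m_t$.
4. $z_t\asymp\|b_t\|^2/m_t^2+e^{-m_t}$.

The next lemma shows that $b_t$ follows the oscillating direction $\gamma$. Let $\beta_t$ be the first coordinate of $b_t$.

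**Lemma 11.** $\beta_t\to+\infty$ and $b_t=\beta_t(\gamma(m_t)+o(1))$.

This oscillation would not affect the limit if $E_t$ tended to zero. That would force $Z_t\to Z_\star$, which we now exclude.

**Lemma 12.** $Z_\infty:=\lim_tZ_t>Z_\star$.

The reason is that the rapidly decreasing weights enforce the half-spaces $\{q_k\le k^{-3}\}$ in order. The gradient comes almost entirely from constraints that are barely violated, so it is nearly orthogonal to $X_t$. The resulting relative decreases of $Z_t-Z_\star$ are summable.

The three lemmas are proved in Sections 11–14, and Theorem 8 is deduced in Section 15.

## 6 Convergence for Analytic Losses

We return to Assumptions 1 and 2. In place of (2), we use a condition on the shape of the sublevel sets of the loss.

**Definition 13.** The loss is *balanced* at a minimizer $U$ if there is $\theta>0$ such that
$$f(U-\theta V)\le f(U+V)$$
for all sufficiently small $V$ with $U+V\in\mathcal X$. The point $U-\theta V$ need not belong to $\mathcal X$.

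**Lemma 14.** If $f$ is real analytic on a neighborhood in $\mathbb E$ of a minimizer $U$, then it is balanced at $U$.

This is related to the estimates for convex functions of finite type in Bruna et al. (1988). Section 16 gives a direct proof. The following is the second **main result**.

**Theorem 15.** Suppose $f$ is balanced at some cluster point $U$ of a run. Then $D(U,X_t)\to0$ and $X_t\to U$. In particular, every run converges if $f$ is real analytic near its minimizers.

**Proof:** Let $V_t=X_t-U$, and restrict $t$ to a subsequence along which $V_t\to0$. For large $t$ and every $s<t$,
$$f(U-\theta V_t)\le f(X_t)\le f(X_{s'}).$$
Convexity gives $\langle G_s,U-\theta V_t-X_{s'}\rangle\le0$. With $\delta_s$ as in Lemma 4, this says $-\langle G_s,V_t\rangle\le\delta_s/\theta$. For fixed $\tau<t$, equation (3) gives
$$D(U,X_t)=h(U)-h(X_t)+\langle\nabla h(X_\tau),V_t\rangle-\sum_{s=\tau}^{t-1}\eta_s\langle G_s,V_t\rangle.$$
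Since $h$ is continuous and $V_t\to0$,
$$\limsup_tD(U,X_t)\le\frac1\theta\sum_{s\ge\tau}\eta_s\delta_s.$$
The right side tends to zero as $\tau\to\infty$, by Lemma 4(3). Parts 2 and 4 of that lemma finish the proof. $\Box$

**Remark 2.** Theorem 15 covers least squares, logistic losses and the log-likelihood of quantum state tomography, each with finitely many measurements. It applies to real or complex density matrices.

## 7 Special case of $n=2$

We first show that strict complementarity can replace analyticity.

**Lemma 16.** Let $f$ be convex and $C^1$ near $\mathcal D_n$. Suppose some minimizer $U$ satisfies $\ker S=\operatorname{range}U$, where $S=\nabla f(U)-\lambda_{\min}(\nabla f(U))I$. Then every run of MEG converges.

**Theorem 17.** If $f$ is convex and $C^1$ near $\mathcal D_2$, then every run of MEG converges.

**Proof:** If the minimizer is unique, use Lemma 4(1). Otherwise, since $\mathcal D_2$ is a disc, the midpoint $U$ of two distinct minimizers is positive definite. Then $S=0$ and Lemma 16 applies. $\Box$

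## 8 Implicit Bias Problem

Suppose $f(X)$ depends only on linear measurements $\mathcal AX$. The usual description of the limit $U$ of mirror descent is
$$U=\arg\min\{D(X,X_0):X\in\mathcal X,\ \mathcal AX=\mathcal AU\}. \tag{9}$$
For MEG started at $I/n$, this is the matrix of maximum entropy with the given measurements. On the boundary, its validity depends on the loss.

**Theorem 18.** If $f$ is real analytic near its minimizers, then every run converges and its limit satisfies (9). In contrast, for $n\ge3$, the $C^\infty$ loss $f_0$ depends only on the two entries $X_{1n}$ and $X_{nn}$. Every run of MEG on $f_0$ from $I/n$ with $\eta_t\le1$ converges to a minimizer that violates (9).

**Proof:** Let $U$ be the limit from Theorem 15, and let $X\in\mathcal X$ satisfy $\mathcal AX=\mathcal AU$. Then $\langle G_t,X-U\rangle=0$ for all $t$, so (3) gives
$$D(X,X_0)-D(U,X_0)=D(X,X_t)-D(U,X_t)\ge-D(U,X_t)\to0.$$

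For $f_0$ and $X_0=I/n$, the matrix $H$ is a multiple of the identity. Equation (17) in Section 15, with $\kappa=0$, shows that the limit is proportional to $\operatorname{diag}(e^\rho,1,\dots,1,0)$ for some $\rho>0$. The maximum entropy matrix with the same measurements is proportional to $\operatorname{diag}(1,\dots,1,0)$. $\Box$

## 9 Conclusions

The convergence theorem for exponentiated gradient does not extend from probability vectors to density matrices. On smooth convex losses, MEG is guaranteed to converge exactly when $n\le2$. Real analyticity of the loss restores convergence in every dimension, and does so for general mirror maps on domains that are not polytopes.

Two questions are not answered here. One is whether MEG converges on every smooth semialgebraic convex loss. The other is whether its path length is finite on analytic losses.

## 10 Proof of Lemma 4

For any $U\in\mathcal X$, equation (3) gives the three-point identity
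$$\eta_t\langle G_t,X_{t+1}-U\rangle=D(U,X_t)-D(U,X_{t+1})-D(X_{t+1},X_t). \tag{10}$$
Convexity, together with (4) for an explicit run, yields
$$\eta_t\big(f(X_{t+1})-f(U)\big)\le D(U,X_t)-D(U,X_{t+1}). \tag{11}$$
With $U=X_t$, this gives $D(X_t,X_{t+1})\le\eta_t(f(X_t)-f(X_{t+1}))$. Hence $f(X_t)$ is non-increasing. Since the steps are bounded, $\sum_tD(X_t,X_{t+1})<\infty$.

Now let $U$ be a minimizer. Then (11) gives part 2 and $\sum_t\eta_t(f(X_{t+1})-f^\star)<\infty$. Part 1 follows from $\sum_t\eta_t=\infty$ and lower semicontinuity.

The lower bound on $\delta_t$ is convexity. For a proximal run, summability follows directly from (10). For an explicit run, subtracting (10) with $U$ replaced by $X_t$ gives
$$\eta_t\delta_t=D(U,X_t)-D(U,X_{t+1})+D(X_t,X_{t+1}),$$
which is also summable.

Finally, $D(U,X)\ge h(U)+h(X)-2h\big(\frac{U+X}2\big)$. The right side is continuous in $X\in\mathcal X$ and vanishes only at $X=U$. Part 4 follows from part 2 and compactness. $\Box$

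## 11 Proof of Lemma 10

Let $U$ be a minimizer. Its last row and column vanish, so $\langle U,Y_t\rangle$ is constant by (8). Since
$$D(U,X_t)=h(U)-\langle U,Y_t\rangle+\log Z_t,$$
Lemma 4(2) shows that $Z_t$ is non-increasing. If $m_t$ were bounded, then $\sum_t\mu_t<\infty$ and $Y_t$ would converge. The limit of $X_t$ would be positive definite, contradicting Lemmas 4(1) and 7. Thus $m_t\to\infty$.

We now drop the index $t$. Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $Y$, and let $\xi_1\ge\dots\ge\xi_{n-1}$ be those of $H$. By interlacing, $\xi_i\le\lambda_i\le\log Z_0$ for $i<n$. In particular, $Z_\star\le Z\le Z_0$. Taking traces gives
$$0\le-m-\lambda_n=\sum_{i<n}(\lambda_i-\xi_i)\le C.$$
For large $m$, the matrix $H-\lambda_nI$ is positive definite. The equation $\det(Y-\lambda_nI)=0$ then gives
$$-m-\lambda_n=b^\top(H-\lambda_nI)^{-1}b=(1+o(1))\|b\|^2/m.$$
Since $Z-Z_\star\ge e^{\xi_{n-1}}\sum_{i<n}(\lambda_i-\xi_i)$, part 1 follows.

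For $i<n$, let $(v_i,\nu_i)\in\mathbb R^{n-1}\times\mathbb R$ be orthonormal eigenvectors for $\lambda_i$. The eigenvalue equations give
$$\nu_i=\frac{\langle b,v_i\rangle}{m+\lambda_i},\qquad(H+E)v_i=\lambda_iv_i+O(1/m).$$
We have $\nu_i^2=O(1/m)$, so $v_1,\dots,v_{n-1}$ are orthonormal up to $O(1/m)$. Consequently,
$$e^{H+E}=\sum_{i<n}e^{\lambda_i}v_iv_i^\top+o(1)=ZP+o(1),$$
where the last step uses $e^{\lambda_n}\le e^{-m}$. As $E\succeq0$, all eigenvalues of $H+E$ are at least $\xi_{n-1}$. This proves part 2.

The same expansion gives $z\le C(\|b\|^2/m^2+e^{-m})$, so $z\to0$. The upper right block of $XY=YX$ reads
$$(mI+H)x=(P-zI)b,$$
which proves part 3. Finally, $z\ge\|x\|^2\ge c\|b\|^2/m^2$, and Jensen's inequality gives $z=(e^Y)_{nn}/Z\ge e^{-m}/Z_0$. This proves part 4. $\Box$

## 12 Preliminaries for Lemma 11 and Lemma 12

For $X\in\mathcal D_n$ with $z>0$, let $K=K(X)$ be the smallest $k\ge16$ with $q_k(X)\ge2k^{-3}$. It exists because $q_k(X)\to z$. Let $J=\lceil z^{-1/4}/3\rceil$.

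**Lemma 19.** The following hold uniformly in $X$ as $z\to0$.

1. If $p_k>0$, then $k\ge J$. Moreover, $J\le K\le7z^{-1/2}$.
2. $\sum_{k>K}p_k\le2^{1-K}$ and $w_{K+1}\le g\le2w_J=O(z^2)$.
3. The first coordinate $\bar a_1$ of $\bar a$ is at least $1/(2K)$. Also, $\|\bar a\|\le\sqrt2\,\bar a_1$ and $\bar a=\bar a_1(\gamma(1/z)+o(1))$.

**Proof:** We have $|q_k-z|\le3\|x\|/k\le3\sqrt z/k$. If $k\le z^{-1/4}/3$, then $k^3q_k\le z^{1/4}/27+1/3<1$, so $p_k=0$. If $k\ge6z^{-1/2}$, then $q_k\ge z/2\ge2k^{-3}$. Since $p_K>0$, part 1 follows.

By the definition of $K$, we have $g\ge w_K\varphi'(K^{-3})=2^Kw_{K+1}$. The indices above $K$ contribute at most $2w_{K+1}$ to $g$. All indices together contribute at most $2w_J$, and $w_J\le2^{1-J}$ for $J>16$. This proves part 2.

At least half of the mass of $p$ is on indices $k\le K$, so $\bar a_1=\sum_kp_k/k\ge1/(2K)$. The vector $\bar a/\bar a_1$ is an average of the vectors $\gamma(k)$, with weights proportional to $p_k/k$. The indices above $K$ have total weight at most $2^{2-K}$ in this average. For $J\le k\le K$, we have $\gamma(k)=\gamma(1/z)+o(1)$ by (7). This proves part 3. $\Box$

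By (6) and Lemma 19(2),
$$\|X_{t+1}-X_t\|_1\le2\mu_t=O(z_{t'}^2),\qquad\text{and hence}\qquad z_{t+1}/z_t\to1. \tag{12}$$
Put $\alpha_t=\beta_{t+1}-\beta_t>0$. For either type of run, (12) and Lemmas 10 and 19 give, for large $t$,
$$\alpha_t\ge\frac{\mu_t}{2K(X_{t'})}\ge c\mu_t\sqrt{z_t}\ge c\,\frac{\mu_t}{m_t}\|b_t\|, \tag{13}$$
$$b_{t+1}-b_t=\alpha_t\big(\gamma(1/z_t)+o(1)\big),\qquad\|b_{t+1}-b_t\|\le\sqrt2\,\alpha_t. \tag{14}$$
We may take the last constant in (13) to be at most $1$.

The sequence $m_t$ tends to infinity with bounded increments $\mu_t$. Comparison with an integral shows that $\sum\mu_tm_t^{-u}$, taken over large $t$, converges exactly when $u>1$.

## 13 Proof of Lemma 11

**Step 1: $\beta_t\to+\infty$.** Suppose the increasing sequence $\beta_t$ is bounded. Then $b_t$ converges by (14). Since $\sum\mu_t/m_t=\infty$, inequality (13) forces its limit to be zero. Therefore, for large $t$,
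$$\beta_t<0,\qquad|\beta_t|\le\|b_t\|\le\sqrt2\,|\beta_t|,\qquad z_t\le Cm_t^{-2}.$$
By (13), the inequality $1-cu\le(1+u)^{-c}$ and Lemma 10(4),
$$|\beta_s|\le|\beta_t|(m_t/m_s)^c\quad\text{and}\quad z_s\le Cz_t\qquad\text{for }s\ge t. \tag{15}$$

We claim that $K(X_t)\le k:=\lceil8z_t^{-1/3}\rceil$ for large $t$. Since $2k^{-3}\le z_t/256$, it suffices to show $q_k(X_t)\ge z_t/2$. If $\|x_t\|\le z_t^{2/3}$, this follows from $q_k(X_t)\ge z_t-3\|x_t\|/k$.

Suppose instead that $\|x_t\|>z_t^{2/3}$. Then $|\beta_t|\ge cz_t^{2/3}$ by Lemma 10(3). Let $s>t$ be the first time with $z_s\le z_t^4$. There are two cases.

- If $m_s\ge m_t^2$, then $|\beta_s|\le m_t^{-c}|\beta_t|$ by (15).
- If $m_s<m_t^2$, then $|\beta_s|\le Cm_s\sqrt{z_s}\le Cm_t^2z_t^2\le Cz_t$.

In both cases $\|b_s\|=o(|\beta_t|)$. For $t\le r<s$, we have $z_t^4<z_r\le Cz_t$, so (7) gives $\gamma(1/z_r)=\gamma(k)+o(1)$ uniformly in $r$. Summing (14) over these times yields $b_t=\beta_t(\gamma(k)+o(1))$. By Lemma 10,
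$$\langle\gamma(k),x_t\rangle=\frac{\beta_t}{m_t}\big(\langle\gamma(k),P_t\gamma(k)\rangle+o(1)\big)<0.$$
Thus $q_k(X_t)\ge z_t$, which proves the claim.

Applying the claim at time $t'$, and using (12) and (13), we obtain
$$\alpha_t\ge c\mu_tz_t^{1/3}\ge c\mu_t(|\beta_t|/m_t)^{2/3}.$$
Concavity of the cube root gives
$$|\beta_t|^{1/3}-|\beta_{t+1}|^{1/3}\ge\frac{\alpha_t}{3|\beta_t|^{2/3}}\ge c\mu_tm_t^{-2/3}.$$
The left side is summable and the right side is not, a contradiction.

**Step 2: the direction of $b_t$.** By Step 1, (14) and Lemma 10, for large $t$ we have
$$1\le\beta_t\le\|b_t\|\le2\beta_t,\qquad z_t\asymp\|b_t\|^2/m_t^2,\qquad cm_t^{-2}\le z_t\le Cm_t^{-1}. \tag{16}$$
Hence $\gamma(1/z_t)=\gamma(m_t)+o(1)$. Moreover, (13) gives
$$\beta_{t+1}\ge\beta_t(1+c\mu_t/m_t)\ge\beta_t(m_{t+1}/m_t)^c.$$
Let $\tau$ be the first time with $m_\tau\ge\sqrt{m_t}$. Then $\tau\to\infty$ and $m_\tau\le\sqrt{m_t}+1$, so $\|b_\tau\|=o(\beta_t)$. By (7) and (14), every increment with $\tau\le r<t$ equals $\alpha_r(\gamma(m_t)+o(1))$, uniformly in $r$. Summing these increments proves the lemma. $\Box$

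## 14 Proof of Lemma 12

We first show that, at $X=X_t$ for large $t$,
$$\sum_kp_kq_k\le Cz_t^{3/2}.$$
Consider an index $k\le K$ with $p_k>0$. Lemma 19(1), (16) and (7) give $\gamma(k)=\gamma(m_t)+o(1)$ uniformly in such $k$. Lemmas 10 and 11 then give
$$\langle\gamma(k),x_t\rangle\ge c\beta_t/m_t\ge c\sqrt{z_t}.$$
Since $q_k=z_t-2\langle\gamma(k),x_t\rangle/k$ is positive, it follows that $k\ge cz_t^{-1/2}$. We bound three groups of indices.

- If $k<K$ and $p_k>0$, then $q_k<2k^{-3}\le Cz_t^{3/2}$ by the definition of $K$.
- For $k=K$, we have $q_K\le q_{K-1}+2\|a_K-a_{K-1}\|\,\|x_t\|\le2(K-1)^{-3}+C\sqrt{z_t}/K^2\le Cz_t^{3/2}$.
- The indices $k>K$ contribute at most $2\cdot2^{1-K}\le Cz_t^{3/2}$ in total.

This proves the stated bound.

The function $Y\mapsto\log\operatorname{tr}e^Y$ is convex, and its gradient at $Y_t$ is $X_t$. Using the bound at time $t'$, together with (12),
$$\begin{aligned}
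\log Z_t-\log Z_{t+1}&\le\eta_t\langle G_t,X_t\rangle\\
&\le\eta_t\langle G_t,X_{t'}\rangle+4\mu_t^2\\
&\le C\mu_tz_t^{3/2}.
\end{aligned}$$
By (16) and Lemma 10(1),
$$z_t^{3/2}\le C\,\frac{\|b_t\|}{m_t^2}\cdot\frac{\|b_t\|^2}{m_t}\le Cm_t^{-3/2}(Z_t-Z_\star).$$
Since $Z_t-Z_{t+1}\le Z_0(\log Z_t-\log Z_{t+1})$, we conclude that
$$Z_{t+1}-Z_\star\ge\big(1-C\mu_tm_t^{-3/2}\big)(Z_t-Z_\star)$$
for large $t$. At such times $Z_t>Z_\star$, because $b_t\ne0$. As $\sum\mu_tm_t^{-3/2}<\infty$, the product of the factors from a sufficiently large time onward is positive. Hence $Z_\infty>Z_\star$. $\Box$

## 15 Proof of Theorem 8

For $\sigma\in[-1,1]$, let $v_\sigma=e_1+\sigma e_2$. The function $\rho\mapsto\operatorname{tr}\exp(H+\rho v_\sigma v_\sigma^\top)$ has a positive derivative, equals $Z_\star$ at zero, and is unbounded. By Lemma 12, it takes the value $Z_\infty$ at a unique $\rho(\sigma)>0$, which depends continuously on $\sigma$. Define
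$$\Xi(\sigma)=\frac1{Z_\infty}\begin{pmatrix}\exp\big(H+\rho(\sigma)v_\sigma v_\sigma^\top\big)&0\\0&0\end{pmatrix}.$$
The map $\Xi$ is continuous. It is injective, since taking the logarithm of the upper left block recovers $\rho(\sigma)v_\sigma v_\sigma^\top$, and hence $\sigma$.

Let $\sigma_t=\kappa\sin(\log\log\log m_t)$ and $\rho_t=\beta_t^2/m_t$. By Lemmas 10 and 11, $\rho_t$ is bounded and $E_t=\rho_tv_{\sigma_t}v_{\sigma_t}^\top+o(1)$. Also, $\operatorname{tr}e^{H+E_t}\to Z_\infty$, because $\operatorname{tr}P_t\to1$. Thus every cluster point of $(\sigma_t,\rho_t)$ has the form $(\sigma,\rho(\sigma))$. Lemma 10 now gives
$$X_t-\Xi(\sigma_t)\to0. \tag{17}$$

Take $\kappa=1$. The sequence $\log\log\log m_t$ tends to infinity with increments tending to zero. So the cluster points of $\sigma_t$ fill $[-1,1]$, and those of $X_t$ form the arc $\Xi([-1,1])$.

It remains to treat the averages. For large $s$, $\rho_s$ is bounded away from zero, so $z_s\asymp1/m_s$. Write $g_s=g(X_{s'})$, so that $\eta_s=\mu_s/g_s$. By Lemma 19, there is $s_0$ such that $m_{s_0}>0$ and
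$$w_{\lceil Cm_s^{1/2}\rceil}\le g_s\le2w_{\lceil cm_s^{1/4}\rceil}\qquad\text{for }s\ge s_0.$$
For large $t$, put $k=\lceil m_t^{1/5}\rceil$.

- The times $s\ge s_0$ with $m_s\le m_t^{1/3}$ have $g_s\ge w_k$. Their step sizes sum to at most $(m_t^{1/3}+1)/w_k$.
- The times $s<t$ with $m_s\ge m_t/2$ have $g_s\le2w_k$. Their step sizes sum to at least $(m_t/2-1)/(2w_k)$.

Hence a $1-o(1)$ fraction of the weight in the average lies on times with $m_t^{1/3}\le m_s\le m_t$. For these times, $X_s-X_t\to0$ uniformly, by (7) and (17). The average therefore differs from $X_t$ by $o(1)$. $\Box$

## 16 Proof of Lemma 14

We use the curve selection lemma (Łojasiewicz, 1965). It states that if a point lies in the closure of a semianalytic set, then some real analytic curve starts at that point and lies in the set for all small positive parameter values.

Let $\psi(V)=f(U+V)-f(U)-\langle\nabla f(U),V\rangle$. Near zero, $\psi$ is analytic, convex and non-negative, and $\psi(0)=0$. We claim that, for some $C\ge1$,
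$$\psi(-V)\le C\psi(V)\qquad\text{for all small }V.$$

If not, then $(0,0)$ lies in the closure of the semianalytic set $\{(V,\epsilon):\psi(V)<\epsilon\,\psi(-V)\}$. Choose an analytic curve $(V(u),\epsilon(u))$ that starts at $(0,0)$ and lies in this set for small $u>0$. Since $V(0)=0$, for small $u$ and $|r|\le1$ there is a convergent expansion
$$\psi(rV(u))=\sum_ju^jQ_j(r),$$
in which each $Q_j$ is a polynomial. These polynomials do not all vanish, because $\psi(-V(u))>0$. Let $Q_j$ be the first nonzero one. Then
$$Q_j(r)=\lim_{u\downarrow0}u^{-j}\psi(rV(u))$$
is convex and non-negative on $[-1,1]$, and $Q_j(0)=0$. The inequality along the curve gives $Q_j(1)\le\epsilon(0)Q_j(-1)=0$. Hence $Q_j$ vanishes on $[0,1]$, which is impossible for a nonzero polynomial. This proves the claim.

Let $\theta=1/C$. By convexity, $\psi(-\theta V)\le\theta\psi(-V)\le\psi(V)$. If $U+V\in\mathcal X$, then $\langle\nabla f(U),V\rangle\ge0$, and so
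$$f(U-\theta V)\le f(U)+\psi(-\theta V)\le f(U)+\psi(V)\le f(U+V).\qquad\Box$$

## 17 Proof of Lemma 16

Put $T_t=\sum_{s<t}\eta_s$ and $\Delta_t=f(X_t)-f^\star$. For fixed $\tau<t$, Lemma 4 gives $(T_t-T_\tau)\Delta_t\le\sum_{s\ge\tau}\eta_s\delta_s$, and $\Delta_t\to0$. Hence $T_t\Delta_t\to0$. The gradients are bounded, so (5) gives $\|\log X_t\|\le C(1+T_t)$.

Let $\Pi$ be the orthogonal projector onto $\operatorname{range}U$, and let $r$ be its rank. The hypothesis and convexity give
$$f(X)-f^\star\ge\langle S,X\rangle\ge c\langle I-\Pi,X\rangle\qquad\text{for }X\in\mathcal D_n. \tag{18}$$
Pass to a subsequence with $X_t\to W$. By (18), $\operatorname{range}W\subseteq\operatorname{range}U$. The reverse inclusion holds because $D(U,X_t)$ is bounded and relative entropy is lower semicontinuous.

Let $\Pi_t$ project onto the eigenvectors of the $r$ largest eigenvalues of $X_t$. Along the subsequence, $X_t\succeq c\Pi_t$ for large $t$, and $\langle W,\Pi_t\log X_t\rangle\to\operatorname{tr}W\log W$. Since $W\preceq\Pi$ and the two projectors have equal rank,
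$$\langle W,I-\Pi_t\rangle\le\langle\Pi,I-\Pi_t\rangle=\langle I-\Pi,\Pi_t\rangle\le C\Delta_t,$$
where the last inequality uses (18). Therefore
$$|\langle W,(I-\Pi_t)\log X_t\rangle|\le C(1+T_t)\Delta_t\to0.$$
Thus $D(W,X_t)\to0$ along the subsequence, and Lemma 4(4) gives $X_t\to W$. $\Box$
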